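\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=28mm]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dr}{\mathrm{d}}
\newcommand{\SW}{\Sigma^{\mathrm{W}}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\title{Efficiency of two step estimators for integer-valued autoregressive models with unknown counting distributions}
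\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study integer-valued autoregressive models in which neither the counting distributions of the thinning operators nor the innovation distribution is specified. For such models, Fujimori and Tsukuda select the lags by the Dantzig selector and then apply optimally weighted least squares. We show that this two step estimator is efficient if and only if all the distributions are convolution powers of one another. In every other case it is efficient in exactly one direction, that of the stationary mean. We determine the exact local asymptotic minimax bound, assuming no moments beyond the second, and construct a third step which attains it. For binomial thinning of order one with Poisson innovations, the worst-case ratio of the two asymptotic variances equals two. For binary splitting the bound has a closed form and the ratio is unbounded.
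\end{abstract}

\section{Introduction}

Integer-valued autoregressive (INAR) models have been a standard tool for time series of counts since the work of \citet{AA} and \citet{DL}. They were first defined through binomial thinning, and \citet{Latour} treats general counting distributions. Their coefficients are often estimated by least squares methods, which do not require these distributions to be known. This paper determines how much information such methods lose.

To explain the problem, take the first order model
\[
X_t=\sum_{j=1}^{X_{t-1}}\xi_j^{(t)}+\epsilon_t,
\]
where the $\xi_j^{(t)}$ have law $G_1$, the $\epsilon_t$ have law $G_0$, and all these variables are independent. If $G_i$ has mean $\theta_i$ and variance $h_i$, then the conditional mean of $X_t$ is $\theta_0+\theta_1X_{t-1}$ and the conditional variance is $h_0+h_1X_{t-1}$. \citet[Section 3.2]{FT} treat the version of large order as a heteroskedastic regression with nuisance parameter $h$. They select the lags by the Dantzig selector of \citet{CT}, estimate $h$, and solve the weighted least squares equation on the selected lags. This last step is optimal when only the conditional mean is modeled; see \citet{Chamberlain} and, for Markov chains, \citet{Wef}.

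The INAR model says more than that, even when $G_0$ and $G_1$ are arbitrary. For instance, the conditional laws $P_y$ of $X_t$ given $X_{t-1}=y$ satisfy $P_0*P_2=P_1*P_1$. Do such identities carry information on $\theta$? In other words, is the two step estimator efficient in the model for which it was designed, and if not, what is the best possible variance?

Several earlier works deal with efficiency in these models. Weighted least squares for branching processes with immigration was studied by \citet{WW}, and two stage versions for general count series by \citet{AF}. \citet{AG} improve on weighted least squares by imposing parametric relations between $h$ and $\theta$. The closest work is \citet{DAW}, where the nonparametric maximum likelihood estimator is shown to be efficient when the innovation law is unknown and the thinning is known to be binomial. In the same model, \citet{FJW} use the product form of the generating function to test goodness of fit. To our knowledge, neither an efficiency bound nor an efficient estimator has been available when the counting distributions are also unknown.

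We obtain three main results, for any fixed set of lags. First, the two step estimator is efficient exactly when the counting and innovation distributions are convolution powers of one another. Otherwise it is inefficient in all directions but one (Theorem \ref{thm:dich}). Second, we identify the local asymptotic minimax bound (Theorem \ref{thm:lower}). It is given by a projection onto a space of scores described by holomorphic functions in the unit disc. Third, we construct an estimator that attains the bound (Theorem \ref{thm:upper}). We assume only subcriticality, finite variances, and that the innovations can take the values $0$ and $1$. Although recovering $G_1$ from $P_0$ and $P_1$ is a deconvolution problem, no condition is placed on the zeros of the generating function of $G_0$.

Some of the tools are classical. Improving an estimator by subtracting estimates of zero goes back at least to \citet{Levit}, and a growing number of restrictions is used by \citet{Newey}. The minimax criterion is that of \citet{Hajek} and \citet{KL}. Passing to a more convenient nearby distribution in the lower bound follows \citet{Chamberlain}. The condition in Theorem \ref{thm:dich} also appears in characterizations of the linear regression of a summand on a sum; see \citet{KLR}.

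Section \ref{sec:main} contains the general theory. Section \ref{sec:app} applies it after lag selection and computes the loss in two examples. Auxiliary lemmas and the proofs of the propositions are collected in Section \ref{sec:proof}.

We use the following notation. Put $\N_0=\{0,1,\ldots\}$ and $\D=\{z\in\mathbb C:|z|<1\}$. A finite signed measure $\nu$ on $\N_0$ is identified with its generating function $\nu(z)=\sum_k\nu\{k\}z^k$, so that products are convolutions. For a probability measure $P$, let
\[
\|\nu\|_P^2=\sum_k\nu\{k\}^2/P\{k\}\in[0,\infty],\qquad 0/0=0 .
\]
For a vector $y$ of nonnegative integers, $|y|$ is the sum of its entries. The Euclidean and operator norms are written $\|\cdot\|_2$, and $A\preceq B$ means that $B-A$ is nonnegative definite. The letter $C$ denotes constants that may change from line to line.

\section{Three step estimation for INAR models with unknown counting distributions}\label{sec:main}

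Fix $s\ge1$ and a set of lags $T_0=\{l_1,\ldots,l_s\}$ with $1\le l_1<\cdots<l_s=d$. The model is
\begin{equation}\label{eq:model}
X_t=\epsilon_t+\sum_{i=1}^s\sum_{j=1}^{X_{t-l_i}}\xi_j^{(i,t)},\qquad t\in\mathbb Z,
\end{equation}
where $\epsilon_t\sim G_0$ and $\xi_j^{(i,t)}\sim G_i$ are independent and $\N_0$-valued. Let $\theta=(\theta_0,\ldots,\theta_s)^\top$ and $h=(h_0,\ldots,h_s)^\top$ be the means and variances of $G=(G_0,\ldots,G_s)$.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] Every $G_i$ has a finite variance.
\item[(ii)] $\theta_1,\ldots,\theta_s>0$ and $\rho:=\theta_1+\cdots+\theta_s<1$.
\item[(iii)] $G_0\{0\}>0$ and $G_0\{1\}>0$.
\end{itemize}
\end{assumption}

Let $\cG$ be the set of all such $G$, with the metric
\[
d_\cG(G,G')=\sum_{i=0}^s\sum_{k}(1+k^2)\,|G_i\{k\}-G_i'\{k\}|.
\]
Conditions (ii) and (iii) are open for this metric. They imply $G_i\{0\}>0$ and $h_i>0$ for all $i$. We observe $X_{1-d},\ldots,X_n$ from the stationary solution of \eqref{eq:model}, whose mean is $m=\theta_0/(1-\rho)$.

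Put $Y_{t-1}=(X_{t-l_1},\ldots,X_{t-l_s})$. For $y\in\N_0^s$, write $y_0=1$ and $\bar y=(y_0,y_1,\ldots,y_s)^\top$. Given the past and $Y_{t-1}=y$, the law of $X_t$ is
\[
P_y=\prod_{i=0}^sG_i^{y_i},
\]
with mean $\theta^\top\bar y$ and variance $h^\top\bar y$. Let $\pi$ be the law of $Y_{t-1}$, and let $(Y,X)$ have the law $M(y,x)=\pi_yP_y\{x\}$ of $(Y_{t-1},X_t)$. By Lemma \ref{lem:basic}, the support of $\pi$ contains $\{0,1,k\}^s$ for some $k\ge2$. In particular it contains $0$ and the unit vectors $e_1,\ldots,e_s$.

\subsection{The space of scores}

Let $\cH=\{S\in L^2(M):\E[S\mid Y]=0\}$. For $S\in\cH$ and $\pi_y>0$, put
\[
\dot P_y\{x\}=S(y,x)P_y\{x\},\qquad R_y(z)=\dot P_y(z)/P_y(z).
\]

\begin{defi}
The space $\cS$ consists of those $S\in\cH$ for which there are holomorphic functions $D_0,\ldots,D_s$ on $\D$ such that
\begin{equation}\label{eq:S}
R_y=\sum_{i=0}^sy_i\frac{D_i}{G_i}\qquad\text{whenever }\pi_y>0 .
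\end{equation}
\end{defi}

Formally, $S$ is the score of the path $G+tD$. However, the $D_i$ need not be generating functions of finite measures, so this path need not exist.

Each $R_y$ is continuously differentiable on $[0,1]$, with $R_y(1)=0$ and $R_y'(1)=\E[SX\mid Y=y]$. For $S\in\cS$ we have $D_0/G_0=R_0$ and $D_i/G_i=R_{e_i}-R_0$ for $i\ge1$. We may therefore define $\dot\theta_i(S)=(D_i/G_i)'(1)$, and then
\begin{equation}\label{eq:dot}
\E[SX\mid Y]=\dot\theta(S)^\top\bar Y .
\end{equation}

We next describe the orthogonal complement of $\cS$. For a finite signed measure $N$ on $\N_0^s\times\N_0$, put
\[
N_y(z)=\sum_xN(y,x)z^x,\qquad \|N\|^2=\sum_{y,x}N(y,x)^2+\sum_yN_y(1)^2 .
\]
For probability measures $N$ we define two families of functionals $\Phi(N)$, each with a companion function $c(N;y,x)$. In both, $r$ is a rational number in $(0,1)$.

\begin{description}
\item[Type I.] For $v\in\N_0^s$ with $|v|\ge2$, let
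\[
\Phi(N)=N_v(r)N_0(r)^{|v|-1}\prod_{i=1}^sN_{e_i}(1)^{v_i}-N_v(1)N_0(1)^{|v|-1}\prod_{i=1}^sN_{e_i}(r)^{v_i},
\]
and $c(N;y,x)=\partial\Phi(N)/\partial N(y,x)$.
\item[Type II.] Let $\langle\cdot\rangle_r$ be the average over the circle $|z|=r$, and let $\omega=\min_{|z|=r}|N_0(z)|$. For $1\le i\le s$ and integers $k\ge1$, let
\[
\Phi(N)=\omega^3\Big\langle z^k\frac{N_{e_i}}{N_0}\Big\rangle_r,\qquad
c(N;y,x)=\omega^3\Big\langle z^{k+x}\Big(\frac{1_{\{y=e_i\}}}{N_0}-\frac{1_{\{y=0\}}N_{e_i}}{N_0^2}\Big)\Big\rangle_r .
\]
Both are set to zero if $\omega=0$. They are real by conjugate symmetry.
\end{description}

Type I expresses that $\log P_y$ is affine in $y$. Type II expresses that $P_{e_i}/P_0$ has no poles in $\D$. Multiply the pairs $(\Phi,c)$ of Type I by $(1-r)/(8|v|^2)$ and those of Type II by $(1-r)/6$. Enumerate all the resulting pairs, in any order, as $(\Phi_j,c_j)_{j\ge1}$.

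\begin{prop}\label{prop:c}
Let $G\in\cG$.
\begin{itemize}
\item[(i)] For all $j$ and all probability measures $N,N'$,
\[
|c_j(N;\cdot)|\le1,\qquad |c_j(N;\cdot)-c_j(N';\cdot)|\le\|N-N'\|,
\]
\[
\Big|\Phi_j(N)-\int c_j(M;\cdot)\,\dr N\Big|\le\frac{\|N-M\|^2}{\pi_0}.
\]
\item[(ii)] Every $c_j(M;\cdot)$ belongs to $\cH$, and $\cS$ is the orthogonal complement of these functions in $\cH$. In particular, $\cS$ is closed.
\end{itemize}
\end{prop}

The proof is in Subsection \ref{sub:p2}. We call $\phi\in\cH^{s+1}$ a \emph{gradient} if $\E[\phi S]=\dot\theta(S)$ for all $S\in\cS$. By \eqref{eq:dot}, each $w\in(0,\infty)^{s+1}$ gives a gradient
\[
\phi_w(y,x)=J_w^{-1}\frac{\bar y\,(x-\theta^\top\bar y)}{w^\top\bar y},\qquad J_w=\E\Big[\frac{\bar Y\bar Y^\top}{w^\top\bar Y}\Big].
\]
All gradients have the same componentwise projection $\phi^*$ onto $\cS$. Put $\Sigma^*=\E[\phi^*\phi^{*\top}]$. Then $\Sigma^*\preceq\E[\phi\phi^\top]$ for every gradient $\phi$, and
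\begin{equation}\label{eq:var}
a^\top\Sigma^*a=\max_{S\in\cS}\{2a^\top\dot\theta(S)-\E[S^2]\},\qquad a\in\R^{s+1}.
\end{equation}
Subsections \ref{sub:lower} and \ref{sub:upper} show that $\Sigma^*$ is the efficiency bound.

\subsection{When the two step estimator is efficient}

The two step estimator of \citet{FT} has asymptotic covariance matrix
\[
\SW=J_h^{-1}=\E[\phi_h\phi_h^\top].
\]

\begin{thm}\label{thm:dich}
Let $G\in\cG$. If
\begin{equation}\label{eq:conv}
G_0(z)^{1/\theta_0}=G_1(z)^{1/\theta_1}=\cdots=G_s(z)^{1/\theta_s},\qquad 0\le z\le1,
\end{equation}
then $\SW=\Sigma^*$. Otherwise the nonnegative definite matrix $\SW-\Sigma^*$ has rank $s$, and its kernel is spanned by $(1,m,\ldots,m)^\top$.
\end{thm}

\begin{proof}
A vector $a$ is in the kernel if and only if $S=a^\top\phi_h$ belongs to $\cS$. Put $b=J_h^{-1}a$ and
\[
\kappa_i(z)=\frac{zG_i'(z)}{G_i(z)}-\theta_i .
\]
Then $\kappa_i(0)=-\theta_i$, $\kappa_i'(1)=h_i$, and $\kappa_iG_i$ is holomorphic on $\D$. Since
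\[
\E[(X-\theta^\top\bar y)z^X\mid Y=y]=P_y(z)\,\kappa(z)^\top\bar y,
\]
the function $S$ satisfies
\begin{equation}\label{eq:R}
R_y(z)=\frac{(b^\top\bar y)(\kappa(z)^\top\bar y)}{h^\top\bar y}.
\end{equation}
If $b=h$, then \eqref{eq:S} holds with $D_i=\kappa_iG_i$. So $J_hh=\E[\bar Y]=(1,m,\ldots,m)^\top$ is always in the kernel.

Suppose that \eqref{eq:conv} holds. Then $\kappa_i/\theta_i$ does not depend on $i$. Differentiating at $1$ shows that $h$ is proportional to $\theta$, so $\kappa_i/h_i$ does not depend on $i$ either. Hence \eqref{eq:S} holds for every $b$, with $D_i=(b_i/h_i)\kappa_iG_i$.

Conversely, suppose that $S\in\cS$ for some $b$ which is not a multiple of $h$. Fix $z\in(0,1)$ and put $q_i=D_i(z)/G_i(z)$. By \eqref{eq:S} and \eqref{eq:R},
\[
(b^\top u)(\kappa(z)^\top u)=(h^\top u)(q^\top u)
\]
for all $u\in\{1\}\times\{0,1,k\}^s$. Both sides have degree at most two in each variable, so the identity holds on $\{1\}\times\R^s$. By homogeneity it holds on $\R^{s+1}$. On the hyperplane $h^\top u=0$, the product on the left vanishes while its first factor is not identically zero. Therefore $\kappa(z)$ is a multiple of $h$. Letting $z\to0$ shows that $\theta$ is a multiple of $h$ as well. Thus $G_i'/(\theta_iG_i)$ does not depend on $i$, and integration from $z$ to $1$ gives \eqref{eq:conv}.
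\end{proof}

\begin{rem}
\begin{itemize}
\item[(i)] The vector $(1,m,\ldots,m)^\top$ is proportional to the derivative of the stationary mean $m$ with respect to $\theta$. It is not a coordinate direction. So when \eqref{eq:conv} fails, the two step estimator is inefficient for every single coefficient.
\item[(ii)] For Poisson counting sequences, \eqref{eq:conv} holds exactly when the innovations are Poisson. This is the design simulated by \citet{FT}. For Bernoulli counting sequences, it holds exactly when $\theta_1=\cdots=\theta_s$ and $G_0$ is binomial with this success probability. Indeed, $h_i/\theta_i=1-\theta_i$ for $i\ge1$, and a non-integer power of $1-\theta_1+\theta_1z$ has a negative Taylor coefficient.
\end{itemize}
\end{rem}

\subsection{The lower bound}\label{sub:lower}

Let $\ell:\R\to[0,\infty)$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Write $\bar\ell(\sigma^2)$ for its expectation under $\mathcal N(0,\sigma^2)$. The function $\bar\ell$ is continuous and nondecreasing.

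We call a tuple $D=(D_0,\ldots,D_s)$ of finite signed measures \emph{admissible at} $G$ if two conditions hold. First, $G+tD\in\cG$ for all small $t\ge0$. Second, for each $y$, all coefficients of the polynomial $t\mapsto\prod_{i=0}^s(G_i+tD_i)^{y_i}$ have finite norm $\|\cdot\|_{P_y}$. By Lemma \ref{lem:lan}, the path $G+tD$ is then locally asymptotically normal, and its score is the element of $\cS$ given by \eqref{eq:S}. The next proposition shows that every element of $\cS$ is almost realized by such a path through a nearby point.

\begin{prop}\label{prop:approx}
Let $G\in\cG$, $S\in\cS$ and $\eta>0$. There are $G'\in\cG$ and a tuple $D'$ such that $D'$ and $-D'$ are admissible at $G'$, and the score $S'$ of $G'+tD'$ satisfies
\[
d_\cG(G',G)<\eta,\qquad \E_{G'}[S'^2]\le\E_G[S^2]+\eta,\qquad \|\dot\theta(S')-\dot\theta(S)\|_2\le\eta .
\]
\end{prop}

The proof is in Subsection \ref{sub:p2}.

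\begin{thm}\label{thm:lower}
For every $G\in\cG$, $a\in\R^{s+1}$, $\delta>0$ and every sequence of estimators $U_n$,
\[
\liminf_{n\to\infty}\ \sup_{G'\in\cG:\,d_\cG(G',G)<\delta}\E_{G'}\big[\ell\big(\sqrt n\,\{U_n-a^\top\theta(G')\}\big)\big]\ge\bar\ell\big(a^\top\Sigma^*(G)a\big).
\]
\end{thm}

\begin{proof}
We may assume that $\sigma^2=a^\top\Sigma^*a>0$. The function $S=a^\top\phi^*$ satisfies $a^\top\dot\theta(S)=\E[S^2]=\sigma^2$. Apply Proposition \ref{prop:approx} with $\eta<\min(\delta,\sigma^2/\|a\|_2)$. Then $a^\top\dot\theta(S')>0$, so $S'\ne0$. For small $|t|$, the path $G'+tD'$ stays in the ball of radius $\delta$. It is locally asymptotically normal with information $\E_{G'}[S'^2]$, and $a^\top\theta$ has slope $a^\top\dot\theta(S')$ along it. By the local asymptotic minimax theorem (\citealp{Hajek}; \citealp[Theorem 3.11.5]{VW}), the left-hand side is at least
\[
\bar\ell\Big(\frac{\{a^\top\dot\theta(S')\}^2}{\E_{G'}[S'^2]}\Big)\ge\bar\ell\Big(\frac{(\sigma^2-\eta\|a\|_2)^2}{\sigma^2+\eta}\Big).
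\]
Now let $\eta\to0$.
\end{proof}

\subsection{The third step}\label{sub:upper}

Let $\hat M$ be the empirical law of $(Y_{t-1},X_t)$, $t=1,\ldots,n$. Given a weight vector $\hat w_n$, define the weighted least squares estimator and its estimated influence function by
\[
\hat J=\int\frac{\bar y\bar y^\top}{\hat w_n^\top\bar y}\,\dr\hat M,\qquad
\tilde\theta_n=\hat J^{-1}\int\frac{\bar y\,x}{\hat w_n^\top\bar y}\,\dr\hat M,\qquad
\hat\phi(y,x)=\hat J^{-1}\frac{\bar y\,(x-\tilde\theta_n^\top\bar y)}{\hat w_n^\top\bar y}.
\]
Choose integers $K=K_n\to\infty$ with $K=o(n^{1/8})$. Put $\hat c=(c_j(\hat M;\cdot))_{j\le K}$ and $\hat\Phi=(\Phi_j(\hat M))_{j\le K}$. The \emph{three step estimator} is
\begin{equation}\label{eq:est}
\check\theta_n=\tilde\theta_n-\hat B\,(\hat\Omega+K^{-1}I)^{-1}\hat\Phi,\qquad
\hat B=\int\hat\phi\,\hat c^\top\dr\hat M,\quad\hat\Omega=\int\hat c\,\hat c^\top\dr\hat M .
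\end{equation}
It is set to zero if these expressions are undefined. The correction is thus a ridge regression of $\hat\phi$ on $\hat c$, evaluated at the observed violations $\hat\Phi$ of the model identities.

\begin{thm}\label{thm:upper}
Let $G^n\to G$ in $\cG$. Suppose that $\hat w_n-w_n=o_p(n^{-1/4})$ under $G^n$, for some deterministic $w_n\to w\in(0,\infty)^{s+1}$. Then, for every $a\in\R^{s+1}$,
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\E_{G^n}\big[\ell\big(\sqrt n\,a^\top\{\check\theta_n-\theta(G^n)\}\big)\big]\le\bar\ell\big(a^\top\Sigma^*(G)a\big).
\end{equation}
If $G^n=G$ for all $n$, then
\begin{equation}\label{eq:lin}
\sqrt n(\check\theta_n-\theta)=\frac1{\sqrt n}\sum_{t=1}^n\phi^*(Y_{t-1},X_t)+o_p(1)\to^d\mathcal N_{s+1}(0,\Sigma^*).
\end{equation}
\end{thm}

Any $\sqrt n$-consistent estimator of $h$ can serve as $\hat w_n$. The constant choice $\hat w_n=(1,\ldots,1)^\top$ satisfies the hypothesis along every sequence. For this choice, Theorems \ref{thm:lower} and \ref{thm:upper} give
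\[
\lim_{\delta\to0}\limsup_{n\to\infty}\sup_{d_\cG(G',G)<\delta}\E_{G'}\big[\ell\big(\sqrt n\,a^\top\{\check\theta_n-\theta(G')\}\big)\big]=\bar\ell\big(a^\top\Sigma^*(G)a\big)
\]
for every $G\in\cG$. A single estimator therefore attains the lower bound at all points of the model.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Unless stated otherwise, $\E$, $\theta$, $M$, $\phi=\phi_{w_n}$ and $c=(c_j(M;\cdot))_{j\le K}$ refer to $G^n$. By Lemma \ref{lem:basic}(ii), $J_{w_n}$ has an invertible limit and $\pi_0$ has a positive limit. In particular, $\|\phi(y,x)\|_2\le C(1+|y|+x)$.

We first expand $\tilde\theta_n$. Uniformly in $y$,
\[
\frac{\bar y}{\hat w_n^\top\bar y}=\frac{\bar y}{w_n^\top\bar y}-\frac{\bar y\bar y^\top}{(w_n^\top\bar y)^2}(\hat w_n-w_n)+o_p(n^{-1/2}),
\]
and both coefficients on the right are bounded. The variables $X_t-\theta^\top\bar Y_{t-1}$ are martingale differences with bounded variance. Together with Lemma \ref{lem:basic}(iii), this gives $\hat J-J_{w_n}=O_p(n^{-1/4})$ and
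\[
\sqrt n(\tilde\theta_n-\theta)=\sqrt n\int\phi\,\dr\hat M+o_p(1),\qquad
\sup_{y,x}\frac{\|\hat\phi(y,x)-\phi(y,x)\|_2}{1+|y|+x}=O_p(n^{-1/4}).
\]

We next expand the correction. Lemma \ref{lem:basic}(iii) gives $\|\hat M-M\|=O_p(n^{-1/2})$. Hence, by Proposition \ref{prop:c},
\[
\Big\|\hat\Phi-\int c\,\dr\hat M\Big\|_2=O_p(K^{1/2}n^{-1}),\qquad \Big\|\int c\,\dr\hat M\Big\|_2=O_p(K^{1/2}n^{-1/2}).
\]
Put $B=\E[\phi c^\top]$, $\Omega=\E[cc^\top]$ and $\Gamma=B(\Omega+K^{-1}I)^{-1}$, and let $\hat\Gamma$ be the corresponding matrix in \eqref{eq:est}. Apply Proposition \ref{prop:c}(i) and Lemma \ref{lem:basic}(iii) to each entry and sum the squares. This yields
\[
\|B\|_2\le CK^{1/2},\qquad\|\hat B-B\|_2=O_p(K^{1/2}n^{-1/4}),\qquad\|\hat\Omega-\Omega\|_2=O_p(Kn^{-1/2}).
\]
Both ridge inverses have norm at most $K$. Therefore $\|\Gamma\|_2\le CK^{3/2}$ and
\[
\|\hat\Gamma-\Gamma\|_2=O_p(K^{3/2}n^{-1/4}+K^{7/2}n^{-1/2})=o_p(K^{-1/2}).
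\]
Combining these estimates, we obtain
\begin{equation}\label{eq:zeta}
\sqrt n\,a^\top(\check\theta_n-\theta)=\frac1{\sqrt n}\sum_{t=1}^n\zeta_n(Y_{t-1},X_t)+o_p(1),\qquad\zeta_n=a^\top(\phi-\Gamma c)\in\cH .
\end{equation}

We now bound the variance of $\zeta_n$. The vector $\Gamma^\top a$ minimizes
\[
b\mapsto\E[(a^\top\phi-b^\top c)^2]+\|b\|_2^2/K .
\]
Fix a sequence $b$ with finitely many nonzero entries. By Lemma \ref{lem:basic}(ii) and Proposition \ref{prop:c}(i), this criterion converges to $\E_G[(a^\top\phi_w-\sum_jb_jc_j)^2]$, where all functions are computed at $G$. By Proposition \ref{prop:c}(ii), the infimum of the limit over $b$ is $a^\top\Sigma^*(G)a$. Hence
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}\E[\zeta_n^2]\le a^\top\Sigma^*(G)a .
\end{equation}

It remains to prove asymptotic normality. We have $|a^\top\Gamma c|\le CK^2$, so $\E[\zeta_n^2\mid Y=y]\le CK^4(1+|y|)$. By Lemma \ref{lem:basic}(iii), the predictable quadratic variation of the martingale in \eqref{eq:zeta} is
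\[
\E[\zeta_n^2]+O_p(K^4n^{-1/2})=\E[\zeta_n^2]+o_p(1).
\]
For $\eta>0$ and large $n$, the inequality $|\zeta_n|>\eta\sqrt n$ implies $|\zeta_n|\le2|a^\top\phi|$. The variables $(a^\top\phi)^2$ are uniformly integrable by Lemma \ref{lem:basic}(ii), so the Lindeberg condition holds. By the martingale central limit theorem \citep[Corollary 3.1]{HH}, \eqref{eq:zeta} converges to $\mathcal N(0,\sigma^2)$ along any subsequence on which $\E[\zeta_n^2]\to\sigma^2$. Now \eqref{eq:upper} follows from \eqref{eq:limsup}.

Finally, if $G^n=G$, then $\zeta_n-a^\top\phi^*$ is orthogonal to $\cS$. Its second moment equals $\E[\zeta_n^2]-a^\top\Sigma^*a$, which tends to zero by \eqref{eq:limsup}. This proves \eqref{eq:lin}.
\end{proof}

For the usual innovation laws, $\Sigma^*$ is also the information bound defined by paths through $G$ itself.

\begin{prop}\label{prop:classical}
Let $G\in\cG$, with $G_0$ Poisson or negative binomial and $G_1,\ldots,G_s$ arbitrary. Then $\cS$ is the closed linear span of a convex cone of scores of admissible paths through $G$. Thus $\phi^*$ is the efficient influence function in the usual semiparametric sense.
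\end{prop}

The proof is in Subsection \ref{sub:p2}.

\begin{rem}
\begin{itemize}
\item[(i)] For general $G_0$, optimality is meant in the minimax sense of Theorem \ref{thm:lower}. We do not claim that the paths through $G$ itself always span $\cS$.
\item[(ii)] The results are asymptotic with $s$ fixed. The third step uses the visits to the states $0,e_1,\ldots,e_s$, which are rare when $m$ or $s$ is large. We make no claim about its behavior in small samples.
\end{itemize}
\end{rem}

\section{Applications to lag selection and to specific models}\label{sec:app}

\subsection{INAR models of large order}

Suppose that $T_0$ is fixed and unknown, and that a model of order $p=p_n\ge d$ is fitted. Let $\hat T_n\subset\{1,\ldots,p\}$ be an estimator of $T_0$. \citet[Section 3]{FT} give conditions under which the thresholded Dantzig selector satisfies
\begin{equation}\label{eq:sel}
\Prob(\hat T_n=T_0)\to1 .
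\end{equation}
Compute \eqref{eq:est} on the lags $\hat T_n$ with constant weights, and estimate all other coefficients by zero. Let $\mathcal R_n\in\ell^2(\N_0)$ be $\sqrt n$ times the resulting error, where coordinate $0$ is the intercept and coordinate $j\ge1$ is lag $j$.

\begin{cor}
Let $G\in\cG$ and assume \eqref{eq:sel}. Then $\mathcal R_n$ converges in law in $\ell^2(\N_0)$ to a centered Gaussian element. This element vanishes outside $\{0\}\cup T_0$ and has covariance matrix $\Sigma^*$ on these coordinates.
\end{cor}

\begin{proof}
On the event $\{\hat T_n=T_0\}$, the element $\mathcal R_n$ is the image of the left-hand side of \eqref{eq:lin} under a fixed isometric embedding of $\R^{s+1}$.
\end{proof}

To measure the gain over the two step estimator, we use the following explicit bound. Put $V=\E[\bar Y\bar Y^\top]$.

\begin{prop}\label{prop:Lambda}
If $G\in\cG$ and $G_0$ has no zero in $\D$, then
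\[
\Sigma^*\succeq\Lambda:=h_0V^{-1}+m^{-1}\mathrm{diag}(0,h_1,\ldots,h_s).
\]
\end{prop}

This proposition and the next two are proved in Subsection \ref{sub:p3}. In the examples, $T_0=\{1\}$, $\theta=(\mu,\alpha)^\top$, and matrices are indexed by $0$ and $1$. The laws given there are the true ones, and the statistician still knows only that $G\in\cG$.

\subsection{Example: Binomial thinning with Poisson innovations}

Let $G_0(z)=e^{\mu(z-1)}$ and $G_1(z)=1-\alpha+\alpha z$, as in \citet{AA}. Condition \eqref{eq:conv} fails, so the two step estimator is inefficient for all $\mu>0$ and $0<\alpha<1$. It can waste almost half of the sample, but not more.

\begin{prop}\label{prop:two}
In this model, $\SW\preceq(1+\alpha)\Sigma^*$ and $\sup_{\mu,\alpha}\SW_{11}/\Sigma^*_{11}=2$.
\end{prop}

\subsection{Example: Binary splitting}

Let $G_0(z)=1-\mu+\mu z$ with $0<\mu\le1/2$, and let $G_1(z)=1-\alpha/2+\alpha z^2/2$. Here the innovation can be read from the parity of $X_t$, which least squares ignores.

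\begin{prop}\label{prop:split}
In this model, $\Sigma^*=\Lambda$. As $\alpha\to1$ with $\mu$ fixed,
\[
\Sigma^*_{00}\to\mu(1-\mu)(1+2\mu),\qquad\SW_{00}\to\infty .
\]
\end{prop}

\section{Proofs}\label{sec:proof}

\subsection{Auxiliary lemmas}

Put $Z_t=(X_t,\ldots,X_{t-d})$.

\begin{lem}\label{lem:basic}
Let $G\in\cG$.
\begin{itemize}
\item[(i)] The process is ergodic, and the support of $\pi$ contains $\{0,1,k\}^s$ for some $k\ge2$.
\item[(ii)] $\E[X_t^2]<\infty$. If $G^n\to G$, then
\[
\sum_u(1+|u|^2)\,|\Prob_{G^n}(Z_0=u)-\Prob_G(Z_0=u)|\to0 .
\]
\item[(iii)] Let $f$ take values in a Hilbert space and satisfy $\|f(u)\|\le1+|u|$. Then
\[
\E\Big\|\frac1n\sum_{t=1}^nf(Z_t)-\E f(Z_0)\Big\|^2\le\frac Cn,
\]
where $C$ does not depend on $f$ and is uniform in a neighborhood of $G$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Regard $\epsilon_t$ as a number of immigrants and the $\xi$'s as numbers of children. The stationary solution is the superposition of the independent family trees of all immigrants. It is a factor of an i.i.d.\ sequence, hence ergodic. Choose $k\ge2$ with $G_s\{k-1\}>0$. Given any past, $X_t=0$ and $X_t=1$ have positive probability, and so does $X_t=k$ if $X_{t-d}=1$. Thus a run of $d$ ones can occur and can be followed by any word in $\{0,1,k\}^d$.

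(ii) The martingale differences $u_t=X_t-\theta^\top\bar Y_{t-1}$ have variance $h^\top\E[\bar Y]$. Iterating the autoregression in $L^1$ gives $X_t-m=\sum_{j\ge0}\psi_ju_{t-j}$, where $\sum_j\psi_jz^j=(1-\sum_{i\ge1}\theta_iz^{l_i})^{-1}$. So $\E[X_t^2]$ is finite and continuous in $G$.

Write $X_t=X_t'+X_t''$, where $X'$ counts the families founded at times $\ge1$, and split $Z_t$ accordingly. The processes $X'$ and $X''$ are independent, and $Z_0=Z_0''$. For $t\ge1$, the process $X''$ follows \eqref{eq:model} without innovations. Induction gives $\E[X_t''\mid Z_0]\le\rho^{t/d}|Z_0|$ for $t\ge-d$. Hence
\begin{equation}\label{eq:decay}
\E[\,|Z_t''|\mid Z_0]\le(d+1)\rho^{t/d-1}|Z_0|,\qquad t\ge0 .
\end{equation}
For fixed $t$, the law of $Z_t'$ is continuous in $G$ for the total variation distance. By \eqref{eq:decay}, it converges to the law of $Z_0$ as $t\to\infty$, locally uniformly in $G$. So the law of $Z_0$ is continuous too. Scheff\'e's lemma, applied with the weight $1+\|u\|_2^2$, now gives (ii).

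(iii) Since $Z_t''$ has integer entries, $\|f(Z_t)-f(Z_t')\|\le(3+2|Z_t'|)|Z_t''|$. Put $f_0=f(Z_0)-\E f(Z_0)$. By independence and \eqref{eq:decay},
\[
|\E\langle f_0,f(Z_t)\rangle|=|\E\langle f_0,f(Z_t)-f(Z_t')\rangle|
\le(3+2\E|Z_0|)(d+1)\rho^{t/d-1}\E[\|f_0\|\,|Z_0|].
\]
Summing over $t$ proves the claim.
\end{proof}

\begin{lem}\label{lem:norm}
The map $(\nu,P)\mapsto\|\nu\|_P^2$ is convex, and $\|\nu Q\|_{PQ}\le\|\nu\|_P$ for every probability measure $Q$. Suppose that $D_0,G_0D_1,\ldots,G_0D_s$ are finite signed measures. For all $y\in\N_0^s$, define
\begin{equation}\label{eq:Pdot}
\dot P_y=D_0\prod_{j=1}^sG_j^{y_j}+\sum_{i=1}^sy_i\,(G_0D_i)\prod_{j=1}^sG_j^{y_j-1_{\{j=i\}}},\qquad I_y=\|\dot P_y\|_{P_y}^2 ,
\end{equation}
in agreement with \eqref{eq:S}. Then
\begin{equation}\label{eq:growth}
I_y^{1/2}\le\|D_0\|_{G_0}+\sum_{i=1}^sy_i\|G_0D_i\|_{P_{e_i}},\qquad
\|G_0D_i\|_{P_{e_i}}\le I_0^{1/2}+I_{e_i}^{1/2},
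\end{equation}
and $\|D_0\|_{G_0}=I_0^{1/2}$.
\end{lem}

\begin{proof}
The first two assertions follow from the convexity of $(u,v)\mapsto u^2/v$. To obtain \eqref{eq:growth}, apply the second assertion to each term of \eqref{eq:Pdot} and to $G_0D_i=\dot P_{e_i}-D_0G_i$.
\end{proof}

\begin{lem}\label{lem:lan}
Let $D$ be admissible at $G$, and put $S(y,x)=\dot P_y\{x\}/P_y\{x\}$. Then $S\in\cS$ and $\theta(G+tD)=\theta+t\dot\theta(S)$. For $u\ge0$, the log likelihood ratio of $G+un^{-1/2}D$ against $G$ equals
\[
\frac u{\sqrt n}\sum_{t=1}^nS(Y_{t-1},X_t)-\frac{u^2}2\E[S^2]+o_p(1)
\]
under $G$.
\end{lem}

\begin{proof}
By \eqref{eq:growth} and $\E|Y|^2<\infty$, we have $S\in L^2(M)$. The $D_i$ have total mass zero, so $S\in\cS$ and $\dot\theta_i(S)=D_i'(1)$. This gives the formula for $\theta$.

Let $P_{y,t}$ be the transition law under $G+tD$. For a stationary ergodic Markov chain, the stated expansion holds provided that the initial law is continuous in total variation and
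\begin{equation}\label{eq:dqm}
\sum_y\pi_y\sum_x\Big(\sqrt{P_{y,t}\{x\}}-\sqrt{P_y\{x\}}-\tfrac t2S(y,x)\sqrt{P_y\{x\}}\Big)^2=o(t^2);
\end{equation}
see \citet[Chapter 2]{Roussas} and \citet{Penev}. Continuity was shown in Lemma \ref{lem:basic}. For fixed $y$, admissibility gives $P_{y,t}=(1+tS_t)P_y$ with $S_t\to S$ in $L^2(P_y)$. So each inner sum is $o(t^2)$.

For domination, let $H(P,Q)$ be the $\ell^2$ distance between $\sqrt P$ and $\sqrt Q$. It does not increase under convolution, and $H(P+\nu,P)\le\|\nu\|_P$. Replace the factors of $P_y$ by those of $P_{y,t}$ one at a time, changing $G_0$ last. This gives
\[
H(P_{y,t},P_y)\le t\|D_0\|_{G_0}+t\sum_{i=1}^sy_i\|G_0D_i\|_{P_{e_i}}\le Ct(1+|y|).
\]
Together with \eqref{eq:growth}, dominated convergence yields \eqref{eq:dqm}.
\end{proof}

\subsection{Proofs for Section \ref{sec:main}}\label{sub:p2}

\begin{proof}[Proof of Proposition \ref{prop:c}]
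We work with the pairs $(\Phi,c)$ before normalization. Put $\delta=(1-r)^{-1/2}\|N-N'\|$. By the Cauchy--Schwarz inequality, $|N_y(z)-N'_y(z)|\le\delta$ for $|z|\le r$, and the same bound holds at $z=1$.

\emph{Type I.} Here $\Phi$ is a difference of two products of $2|v|$ linear functionals. These functionals and their partial derivatives take values in $[0,1]$. Hence $|c|\le2|v|$ and $|c(N;\cdot)-c(N';\cdot)|\le8|v|^2\delta$, and the remainder of the first order Taylor expansion of $\Phi$ at $N'$ is at most $4|v|^2\delta^2$.

Since $P_vP_0^{|v|-1}=\prod_iP_{e_i}^{v_i}$, the functional $\Phi$ vanishes at $(y,x)\mapsto\pi'_yP_y\{x\}$ for arbitrary weights $\pi'$. So $\Phi(M)=0$, and differentiation in $\pi'_y$ gives $c(M;\cdot)\in\cH$. Taking $N'=M$ proves (i) for this type.

Let $S\in\cH$. Then $\E[c(M;\cdot)S]$ is the derivative of $\Phi$ at $M$ in the direction $SM$. It is zero if $\pi_v=0$. Otherwise it is a positive multiple of
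\[
R_v(r)+(|v|-1)R_0(r)-\sum_{i=1}^sv_iR_{e_i}(r).
\]
By the identity theorem, $S$ is orthogonal to all functions of Type I if and only if \eqref{eq:S} holds with $D_0=\dot P_0$ and the meromorphic functions
\begin{equation}\label{eq:Di}
D_i=(\dot P_{e_i}-G_i\dot P_0)/G_0,\qquad 1\le i\le s .
\end{equation}

\emph{Type II.} For $|z|=r$ and $j=1,2$, put $A_j(N)=\omega^3/N_0(z)^j$, with $A_j(N)=0$ if $\omega=0$. Then $|A_j(N)|\le\omega\le1$. Let $\omega'$ correspond to $N'$, so that $|\omega-\omega'|\le\delta$. If $0<\omega\le\omega'$, then
\[
|A_j(N')-A_j(N)|\le\frac{\omega'^3-\omega^3}{|N_0'|^j}+\omega^3\big|(N_0')^{-j}-N_0^{-j}\big|\le3\delta+2\delta .
\]
The bound $5\delta$ also holds if $\omega=0$. Hence $|c|\le1$ and $|c(N;\cdot)-c(N';\cdot)|\le6\delta$.

The function $F=M_{e_i}/M_0=(\pi_{e_i}/\pi_0)G_i$ is holomorphic on $\D$, so $\langle z^kF\rangle_r=0$. For every finite signed measure $\Delta$,
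\begin{equation}\label{eq:II}
\int c(M;\cdot)\,\dr\Delta=\big\langle z^kA_1(M)(\Delta_{e_i}-F\Delta_0)\big\rangle_r .
\end{equation}
Taking for $\Delta$ a single row of $M$ shows that $c(M;\cdot)\in\cH$. Now let $N'=M$ and $\Delta=N-M$. We have the exact identity
\[
\Phi(N)=\big\langle z^kA_1(N)(\Delta_{e_i}-F\Delta_0)\big\rangle_r .
\]
This differs from \eqref{eq:II} by at most $5\delta^2(1+\pi_{e_i}/\pi_0)\le5\delta^2/\pi_0$, which completes the proof of (i).

Finally, \eqref{eq:II} with $\Delta=SM$ gives
\[
\E[c(M;\cdot)S]=\omega^3(\pi_{e_i}/\pi_0)\langle z^kD_i\rangle_r
\]
when $\omega>0$, where $D_i$ is given by \eqref{eq:Di}. By the residue theorem, this vanishes for all $k\ge1$ if and only if $D_i$ has no pole in $|z|<r$. The zeros of $G_0$ are isolated in $\D$, so $\omega>0$ for rational $r$ arbitrarily close to $1$. Orthogonality to all functions of Type II therefore means that every $D_i$ is holomorphic on $\D$. This proves (ii).
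\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
Let $D$ correspond to $S$ and define $I_y$ by \eqref{eq:Pdot}. By \eqref{eq:growth}, every $I_y$ is finite, and $\E[S^2]=\sum_y\pi_yI_y$. Suppose that pairs $(G^k,D^k)$ satisfy $G^k\to G$ and $\limsup_kI_y^k\le I_y$ for each $y$. Then \eqref{eq:growth} gives $I_y^k\le C(1+|y|)^2$ for large $k$. By Lemma \ref{lem:basic}(ii) and Fatou's lemma,
\begin{equation}\label{eq:usc}
\limsup_k\sum_y\pi_y^kI_y^k\le\sum_y\pi_yI_y .
\end{equation}
We modify $(G,D)$ three times, keeping the same names after each step. Each step changes $G$ and $\dot\theta$ by arbitrarily little. By \eqref{eq:usc}, it also increases the information by arbitrarily little.

\emph{Step 1: tilting.} For $r<1$, put
\[
G_i^r(z)=\frac{G_i(rz)}{G_i(r)},\qquad D_i^r(z)=\frac{D_i(rz)-D_i(r)G_i^r(z)}{G_i(r)} .
\]
The functions $D_i^r$ are holomorphic on $|z|<1/r$, have real coefficients, and vanish at $1$. They are thus signed measures with mass zero and exponential tails. Moreover,
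\[
(D_i^r/G_i^r)(z)=(D_i/G_i)(rz)-(D_i/G_i)(r).
\]
As $r\to1$, we have $G^r\to G$ and $\dot\theta_i^r=r(D_i/G_i)'(r)\to\dot\theta_i$. If $f$ is the density of $\dot P_y$ with respect to $P_y$, then $\dot P_y^r=(f-\int f\,\dr P_y^r)P_y^r$. Since $P_y^r\{x\}\le P_y\{x\}/P_y(r)$, we obtain $I_y^r\le I_y/P_y(r)\to I_y$.

\emph{Step 2: enlarging the supports.} Let $Q$ be the probability measure with $Q\{k\}$ proportional to $1_{\{k=0\}}+\sum_{i\ge1}|D_i\{k\}|$. It has exponential tails by Step 1. Leave $G_0$ and $D_0$ unchanged, and put
\[
G_i^\gamma=(1-\gamma)G_i+\gamma Q,\qquad D_i^\gamma=(1-\gamma)D_i,\qquad i\ge1 .
\]
Then $D_i^\gamma$ has a bounded density with respect to $G_i^\gamma$ for $i\ge1$. As $\gamma\to0$, we have $G^\gamma\to G$ and $\dot\theta^\gamma\to\dot\theta$. Let $\lambda_v$, $v\le y$, be the product of the binomial probabilities with parameters $(y_i,1-\gamma)$. The binomial theorem gives
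\[
P_y^\gamma=\sum_{v\le y}\lambda_vP_vQ^{|y-v|},\qquad\dot P_y^\gamma=\sum_{v\le y}\lambda_v\dot P_vQ^{|y-v|}.
\]
By Lemma \ref{lem:norm}, $I_y^\gamma\le\sum_{v\le y}\lambda_vI_v\to I_y$.

\emph{Step 3: truncation.} We have $D_0=gG_0$ for a centered $g\in L^2(G_0)$. Replace $g$ by a bounded centered function at $L^2(G_0)$ distance at most $\gamma$. This changes each $I_y^{1/2}$ by at most $\gamma$, and it changes $\dot\theta_0$ by at most $\gamma\sqrt{h_0}$.

Every $D_i$ now has mass zero and a bounded density with respect to $G_i$. Hence $D$ and $-D$ are admissible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:classical}]
Write $1/G_0(z)=\sum_kb_kz^k$. In the Poisson case with mean $\mu$, we have $|b_k|=e^\mu\mu^k/k!$. The inequality $(x+k)!/x!\le2^{x+k}k!$ gives
\[
\|z^kG_0\|_{G_0}^2\le e^\mu k!\,(2/\mu)^k .
\]
In the negative binomial case, $G_0(z)=\{(1-\gamma)/(1-\gamma z)\}^\beta$ with $0<\gamma<1$ and $\beta>0$. Then $|b_k|\le C\gamma^k$, and $G_0\{x\}\asymp(1+x)^{\beta-1}\gamma^x$ gives
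\[
\|z^kG_0\|_{G_0}^2\le C(1+k)\gamma^{-k}.
\]
In both cases, for each $j$, the series
\begin{equation}\label{eq:series}
z^j=\sum_kb_kz^{j+k}G_0
\end{equation}
converges absolutely in $\|\cdot\|_{G_0}$. It also converges in $\|\cdot\|_{P_{e_i}}$, because $P_{e_i}\ge G_i\{0\}G_0$.

Consider the tuples with $D_0=gG_0$ for a bounded centered $g$, and $D_i=\lambda_i(Q_i-G_i)$ for $i\ge1$. Here $\lambda_i\ge0$ and $Q_i$ is a finitely supported probability measure. These tuples form a convex cone. The coefficients in the definition of admissibility are dominated by finite combinations of the measures $z^kP_v$ with $v\le y$. Since
\[
\|z^kP_v\|_{P_y}\le C\|z^kP_v\|_{P_v}\le C\|z^kG_0\|_{G_0}<\infty,
\]
all these tuples are admissible.

Now let $S\in\cS$ correspond to $D$. By \eqref{eq:growth}, it suffices to approximate $D_0$ in $\|\cdot\|_{G_0}$ and each $G_0D_i$ in $\|\cdot\|_{P_{e_i}}$ from the span of the cone. For $D_0$ this is done by truncation. Finitely supported measures are dense for $\|\cdot\|_{P_{e_i}}$, so \eqref{eq:series} provides polynomials $q_n$ with $q_nG_0\to G_0D_i$. The total mass is continuous in this norm, and so $q_n(1)\to0$. Therefore $G_0\{q_n-q_n(1)G_i\}\to G_0D_i$. The expression in braces is a linear combination of the measures $z^k-G_i$, as required.
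\end{proof}

\subsection{Proofs for Section \ref{sec:app}}\label{sub:p3}

\begin{proof}[Proof of Proposition \ref{prop:Lambda}]
Write $X=\epsilon+W_1+\cdots+W_s$, where $W_i$ is the $i$th inner sum in \eqref{eq:model}, and let $Y^{(i)}$ be the $i$th entry of $Y$. For $b,b'\in\R^{s+1}$ with $b_0'=0$, put
\[
S=\E\Big[(b^\top\bar Y)(\epsilon-\theta_0)+\sum_{i=1}^sb_i'(W_i-\theta_iY^{(i)})\,\Big|\,Y,X\Big].
\]
Then \eqref{eq:S} holds with $D_i=(b_i\kappa_0+b_i'\kappa_i)G_i$, where $\kappa_i$ is as in the proof of Theorem \ref{thm:dich}. These functions are holomorphic, since $G_0$ has no zero in $\D$. So $S\in\cS$, with
\[
\dot\theta_i(S)=b_ih_0+b_i'h_i,\qquad\E[S^2]\le h_0b^\top Vb+m\sum_{i=1}^sh_ib_i'^2 .
\]
Insert $b=V^{-1}a$ and $b_i'=a_i/m$, $i\ge1$, in \eqref{eq:var} to obtain $a^\top\Sigma^*a\ge a^\top\Lambda a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Here $Y$ is Poisson with mean $m=\mu/(1-\alpha)$, and $h=(\mu,\alpha(1-\alpha))^\top$. Put $q=(-m,1)^\top$. Then $V^{-1}=\mathrm{diag}(1,0)+qq^\top/m$, so $\Lambda\succeq(1-\alpha)qq^\top$. The identity $\E[Yf(Y)]=m\E[f(Y+1)]$ gives
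\[
V^{-1}\E[Y\bar Y\bar Y^\top]V^{-1}=qq^\top+\mathrm{diag}(0,1/m).
\]
By the Cauchy--Schwarz inequality, $\SW$ is at most the covariance matrix of unweighted least squares. Using Proposition \ref{prop:Lambda}, we obtain
\[
\SW\preceq V^{-1}\E[(h^\top\bar Y)\bar Y\bar Y^\top]V^{-1}=\Lambda+\alpha(1-\alpha)qq^\top\preceq(1+\alpha)\Sigma^* .
\]

For sharpness, fix $m$, put $\alpha=1-\delta$ and $\mu=m\delta$, and let $\delta\to0$. The law $\pi$ does not depend on $\delta$. Since $1/\SW_{11}=\min_u\E[(Y-u)^2/h^\top\bar Y]$, we have
\begin{equation}\label{eq:Wlow}
\liminf_{\delta\to0}\frac{\SW_{11}}\delta\ge\Big(\E\Big[\frac{(Y-m)^2}{m+Y}\Big]\Big)^{-1}.
\end{equation}
The right-hand side tends to $2$ as $m\to\infty$. Indeed, $(Y-m)^2/m$ is uniformly integrable with mean one, while $m/(m+Y)$ is bounded and tends to $1/2$ in probability.

Let $S$ be a multiple of $\phi_1^*$ with $\E[S^2]=\delta$, so that $\Sigma^*_{11}=\dot\theta_1(S)^2/\delta$. Put $\nu=G_0D_1$. The measures $D_0$ and $\nu$ have mass zero, and $\|D_0\|_{G_0}^2+\|\nu\|_{P_1}^2=O(\delta)$ by \eqref{eq:growth}. The probabilities $G_0\{1\}$, $P_1\{0\}$ and $P_1\{2\}$ are $O(\delta)$, while
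\[
\sum_{k\ge2}k^2G_0\{k\}+\sum_{k\ge3}k^2P_1\{k\}=O(\delta^2).
\]
By the Cauchy--Schwarz inequality, there are bounded numbers $b_0,b_1,b_2$ such that
\[
D_0=\delta b_0(z-1)+O(\delta^{3/2}),\qquad\nu=\delta b_1(z^2-z)+\delta b_2(1-z)+O(\delta^{3/2})
\]
in the $\ell^1$ norm with weight $1+k$. Pass to any subsequence along which the $b_j$ converge, and denote the limits by the same letters. Then $\dot\theta_1(S)=\nu'(1)=\delta(b_1-b_2)+o(\delta)$. Since $G_1\to z$, formula \eqref{eq:Pdot} gives, for fixed $y$,
\[
\dot P_y\{y+1\}=\delta(b_0+b_1y)+o(\delta),\qquad\dot P_y\{y-1\}=\delta b_2y+o(\delta).
\]
Also $P_y\{y+1\}\sim m\delta$, and $P_y\{y-1\}\sim y\delta$ for $y\ge1$. Fatou's lemma, applied to $\E[S^2]/\delta=1$, yields
\[
1\ge\frac{\E[(b_0+b_1Y)^2]}m+mb_2^2\ge b_1^2+mb_2^2 .
\]
Thus $(b_1-b_2)^2\le1+1/m$, and so $\limsup_{\delta\to0}\Sigma^*_{11}/\delta\le1+1/m$. Combine this with \eqref{eq:Wlow} and let $m\to\infty$.
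\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:split}]
The only zero of $G_0$ is $-(1-\mu)/\mu\notin\D$, so $\Sigma^*\succeq\Lambda$. Let $\epsilon(x)=\{1-(-1)^x\}/2$, so that $\epsilon(X_t)=\epsilon_t$. With $e=(0,1)^\top$, put
\[
\phi(y,x)=V^{-1}\bar y\,\{\epsilon(x)-\mu\}+m^{-1}e\,\{x-\epsilon(x)-\alpha y\}.
\]
Given $Y$, the two terms are centered and independent. Hence $\E[\phi\phi^\top]=\Lambda$.

Let $S\in\cS$. Since $G_1(-1)=1$, formula \eqref{eq:Pdot} shows that $\E[S\epsilon(X)\mid Y=y]=-\dot P_y(-1)/2$ is affine in $y$. Write it as $b^\top\bar y$. On $\{Y=0\}$ we have $X=\epsilon(X)$, so $b_0=\dot\theta_0(S)$. By \eqref{eq:dot},
\[
\E[\phi S]=b+m^{-1}e\,\{\dot\theta(S)-b\}^\top\E[\bar Y]=\dot\theta(S).
\]
So $\phi$ is a gradient, and $\Sigma^*=\Lambda$.

We have $h_0=\mu(1-\mu)$, $h_1=\alpha(2-\alpha)$ and $\Var[Y]=(h_0+h_1m)/(1-\alpha^2)$. Therefore, as $\alpha\to1$,
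\[
\Sigma^*_{00}=h_0\Big(1+\frac{m^2}{\Var[Y]}\Big)\to\mu(1-\mu)(1+2\mu).
\]
On the other hand, $\SW_{00}\ge1/\E[(h_0+h_1Y)^{-1}]$. It thus suffices to show that $Y\to\infty$ in probability. Write $Y=\sum_{k\ge0}L_k$, where $L_k$ is the present size of the family, if any, founded $k$ steps earlier. The $L_k$ are independent, with $\E[L_k]=\mu\alpha^k$. Since $h_1\le1$, we also have $\E[L_k^2]\le\mu(1+k)$. Hence
\[
\sum_{k\ge0}\Prob(L_k>0)\ge\sum_{k\ge0}\frac{\mu\alpha^{2k}}{1+k}\to\infty .
\]
By independence, the number of nonzero $L_k$ tends to infinity in probability, and so does $Y$.
\end{proof}

\end{document}
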